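# A Capacity-and-Cost-Rounding Algorithm for the Minimum-Cost Circulation Problem with Almost Linear Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Fujishige showed in 1985 that a minimum-cost circulation in a network with $m$ arcs can be found by $O(m^3\log m)$ arithmetic operations. J. B. Orlin later lowered the count to $m^2$ times logarithmic factors. These operations act on numbers as long as the data. For $L$-bit integer capacities and costs, the best published bit complexities are about $m^2L$ for strongly polynomial algorithms and $m^{1+o(1)}L^2$ for scaling algorithms.

We round capacities and costs simultaneously and obtain a deterministic algorithm of bit complexity $m^{1+o(1)}L$ for every $L$. This is optimal up to the factor $m^{o(1)}$. If shifts are admitted as operations, the same run takes only $m^{1+o(1)}\min\{m,L\}$ operations. A second implementation, for which the bit bound is not claimed, avoids shifts and is strongly polynomial in the usual sense, with $m^{2+o(1)}$ operations. We do not improve Orlin's operation count for arbitrarily long data.

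## 1. Introduction

The first strongly polynomial algorithm for the minimum-cost circulation problem is due to É. Tardos [14], who repeatedly rounds the costs. S. Fujishige [7] rounds the capacities instead and needs $O(m^3\log m)$ arithmetic operations on a network with $m$ arcs and $n$ vertices. Z. Galil and É. Tardos [9] obtained $O(n^2\log n\,(m+n\log n))$, and J. B. Orlin [12] obtained $O(m\log n\,(m+n\log n))$. To our knowledge, the last bound is still the best published one.

These counts do not depend on the length of the data, but the work does. With $L$-bit integers, one addition takes $L$ bit operations, so the bounds of [7] and [12] become about $m^3L$ and $m^2L$.

Scaling algorithms depend much less on $m$. For capacities bounded by $U$ and costs bounded by $C$, Chen et al. [4] and, deterministically, van den Brand et al. [3] need $m^{1+o(1)}\log U\log C$ time. The product comes from nesting one scaling inside the other, as in [1]. Replacing the inner scaling by arithmetic on full-length numbers would leave the same product in the bit complexity. The best published bit complexity known to us is therefore $m^{1+o(1)}L\min\{m,L\}$. The present paper removes the factor $\min\{m,L\}$.

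We work on a random access machine. An *operation* is one of the following:

- an addition, subtraction or comparison of integers;
- a shift, or the determination of the length of a number;
- the reading or writing of a block of consecutive bits.

Its *bit cost* is the number of bits it processes. An operation on addresses or counters, which have $O(\log(m+L))$ bits, costs one. A *small instance* is a minimum-cost flow problem with $O(m)$ arcs whose data are integers bounded by a fixed power of $m$.

**Theorem.** *Consider a network with $m\ge2$ arcs that has a minimum-cost circulation and whose costs and finite capacities are integers of at most $L$ bits. Put $r=\min\{m,\,1+L/\log m\}$.*

*(I) A minimum-cost circulation can be found by solving $O(r)$ small instances and performing $O(rm\log^2m)$ further operations, whose total bit cost is $O(m(L+\log m)\log m)$.*

*(II) It can also be found by solving $O(m)$ small instances and performing $O(m^2\log^2m)$ further additions, subtractions, multiplications, divisions and comparisons, on numbers of polynomial size.*

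A small instance can be solved deterministically in $m^{1+o(1)}$ time, using numbers of polylogarithmic length [3]. Hence (I) gives bit complexity
$$m^{1+o(1)}L$$
together with $m^{1+o(1)}\min\{m,L\}$ operations. For $L\ge m^{1+\theta}$ with fixed $\theta>0$, the bit complexity is $O(mL\log m)$. The recent preprint [17] solves small instances in expected time $O(m\log^{O(1)}m)$, which turns each $m^{o(1)}$ into a power of $\log m$ in expectation.

The answer alone may have $\Omega(mL)$ bits, so the bit complexity is almost optimal. It is the bound that a strongly polynomial algorithm with almost linearly many operations would yield.

The subproblems of [7] have short capacities and long costs, and those of [14] have the reverse. Ours are short in both. Every arc carries an upper bound on its optimal flow and an upper bound on its optimal reduced cost. In each round, one of the two bounds is lowered on every arc. The choice is read from a rounded minor formed by the arcs with similar bounds, and this minor depends only on a short block of bits of each input number. The numbers of capacity digits and of cost digits are thus added instead of multiplied.

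Several ingredients come from earlier work. Lemma 3 combines a proximity argument of the kind used in [7] and [14] with Minty's alternative of a directed cycle or a directed cut [11]. Grouping variables by scale recalls the layered method of Vavasis and Ye [16], and rounding both kinds of data appears in the general framework of [5]. Working on a few digits at a time is familiar from Dixon's method for linear equations [6]. Lemma 4 is a variant of a lemma of Goemans (see [13]), and Step 2(b) is ordinary capacity scaling [8].

## 2. Definitions and Preliminaries

An arc $a$ leads from $\partial^+a$ to $\partial^-a$. For a function $x$ on the arcs, $\partial x(v)$ is the outflow minus the inflow at $v$. We write $\|\cdot\|$ for the $\ell_1$-norm and $b(S)$ for $\sum_{v\in S}b(v)$.

Paths and closed paths repeat no vertex or arc, and may traverse an arc in either direction. A loop is a closed path. An arc of a path $Q$ is *positive* or *negative* according to its direction in $Q$, and $|Q|$ is the number of arcs of $Q$. The *length* $h(Q)$ relative to a function $h$ is the sum of $h$ over the positive arcs minus its sum over the negative arcs.

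For a potential $p$, put $\gamma_p(a)=\gamma(a)+p(\partial^+a)-p(\partial^-a)$. A closed path has the same length relative to $\gamma$ and $\gamma_p$. A *base* is a spanning forest.

Let the given network have capacities $\underline c,\bar c$ and costs $\gamma$, and no isolated vertex. Some minimum-cost circulation is bounded in absolute value by the sum of the absolute values of the finite capacities. We replace the infinite capacities by plus or minus this sum.

Next, replace each arc $a$ by a new vertex and two arcs entering it. The first comes from $\partial^+a$, has cost $\gamma(a)$ and carries $f(a)-\underline c(a)$. The second comes from $\partial^-a$, has cost $0$ and carries $\bar c(a)-f(a)$. This standard transformation gives a graph $H=(W,E)$ and an equivalent problem
$$\text{minimize }\sum_{a\in E}\gamma(a)x(a)\quad\text{subject to }\partial x=b,\ x\ge0, \tag{2.1}$$
with integer data of $L+O(\log m)$ bits. It takes $O(m)$ operations on such numbers. Put
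$$\nu=|W|+|E|=\Theta(m),\qquad \Gamma=1+2(\|b\|+\|\gamma\|).$$

The first lemma collects standard facts (see [2]).

**Lemma 1.** *(i) A feasible $x$ is optimal for a problem of the form (2.1) if and only if some $s=\gamma_p\ge0$ satisfies $x(a)s(a)=0$ for all $a$. We then call $(x,s)$ an optimal pair. Problem (2.1) has an integral optimal pair all of whose values are at most $\Gamma$.*

*(ii) Every function $y$ on the arcs is a positive combination of paths and closed paths whose positive arcs have $y>0$ and whose negative arcs have $y<0$. The weights of the non-closed paths add up to $\|\partial y\|/2$.* □

Let $d$ be a function on the vertices and let $z\ge0$. A path is *augmenting* if it leads from a vertex with $\partial z<d$ to a vertex with $\partial z>d$ and all its negative arcs have $z>0$.

**Lemma 2.** *If there is no augmenting path, then $z$ minimizes $\|d-\partial z\|$ among all nonnegative functions.*

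(Proof) Let $Z$ be the set of vertices reachable from $\{v\mid\partial z(v)<d(v)\}$ by paths whose negative arcs have $z>0$. No arc leaves $Z$, and $z$ vanishes on the arcs entering $Z$. Hence $\partial z'(Z)\le0=\partial z(Z)$ for every $z'\ge0$.

By assumption, $d-\partial z$ is nonnegative on $Z$ and nonpositive elsewhere. The positive part of $d-\partial z$ therefore has sum $d(Z)$, while that of $d-\partial z'$ has sum at least $d(Z)$. Both functions have the same total sum, so the claim follows. □

The next lemma is the basis of the algorithm. Given nonnegative functions $z,\sigma$ on the arcs and a number $\delta>0$, form an *auxiliary graph*. It consists of the arcs with $\sigma\le\delta$ and of reversed copies of the arcs with $z>\delta$. Call an arc $a$ *cyclic* if $\sigma(a)\le\delta$ and its ends lie in the same strongly connected component of the auxiliary graph.

**Lemma 3.** *In a graph with at most $\nu$ arcs, let $x,s,z,\sigma\ge0$ satisfy $x(a)s(a)=z(a)\sigma(a)=0$ for all $a$. Suppose that*
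$$\|\partial x-\partial z\|\le\delta,\qquad |s(Q)-\sigma(Q)|\le\delta\ \text{ for every closed path }Q. \tag{2.2}$$
*Then $s(a)\le2\nu\delta$ for every cyclic arc $a$, and $x(a)\le2\nu\delta$ for every other arc $a$.*

(Proof) Decompose $x-z$ by Lemma 1(ii), and let $Q$ be one of the closed paths. Its positive arcs have $x>0$, hence $s=0$. Its negative arcs have $z>0$, hence $\sigma=0$. Thus $s(Q)\le0\le\sigma(Q)$. By (2.2), the positive arcs of $Q$ have $\sigma\le\delta$ and the negative arcs have $s\le\delta$.

The non-closed paths have total weight at most $\delta/2$, so every arc with $|x-z|>\delta$ lies on one of the closed paths. It follows that
$$z(a)>\delta\ \Longrightarrow\ s(a)\le\delta,\qquad \sigma(a)>\delta\ \Longrightarrow\ x(a)\le\delta. \tag{2.3}$$
Indeed, if $z(a)>\delta$ and $s(a)>0$, then $x(a)=0$ and $a$ is negative on such a closed path. If $\sigma(a)>\delta$ and $x(a)>\delta$, then $z(a)=0$ and $a$ is positive on one, which is impossible.

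Let $a$ be cyclic. By (2.3) we may assume $z(a)\le\delta$. A directed cycle through $a$ in the auxiliary graph then gives a closed path $Q$ on which $a$ is positive. Its positive arcs have $\sigma\le\delta$. Its negative arcs have $z>\delta$, hence $\sigma=0$ and $s\le\delta$. Therefore
$$\sigma(Q)\le|Q|\delta,\qquad s(Q)\ge s(a)-(|Q|-1)\delta,$$
and (2.2) gives $s(a)\le2|Q|\delta\le2\nu\delta$.

Now let $a$ be non-cyclic. By (2.3) we may assume $\sigma(a)\le\delta$. Let $Z$ be the set of vertices reachable from $\partial^-a$ in the auxiliary graph, so that $a$ enters $Z$. Every arc entering $Z$ has $z\le\delta$. Every arc leaving $Z$ has $\sigma>\delta$, hence $z=0$ and $x\le\delta$. The net inflows of $x$ and $z$ into $Z$ differ by at most $\delta$. Hence $x(a)\le(\nu+1)\delta\le2\nu\delta$. □

**Lemma 4.** *Let $d$ be a real vector with at most $\nu$ entries. Let $y_1,\dots,y_k$ be $\{0,\pm1\}$-vectors such that $|y_h\cdot d|\ge(\nu+2)|y_{h+1}\cdot d|>0$ for $1\le h<k$. Then $k<4\nu$.*

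(Proof) It suffices to exclude $k=4\nu$. Consider the $(\nu+1)^{4\nu}$ sums $\sum_h\lambda_hy_h$ with $\lambda_h\in\{0,\dots,\nu\}$. Their products with $d$ are distinct, because the first coefficient in which two sums differ outweighs all later ones. Their entries are integers in $[-4\nu^2,4\nu^2]$, so there are at most $(8\nu^2+1)^\nu$ of them. This contradicts $(\nu+1)^4>8\nu^2+1$. □

## 3. A Simultaneous Rounding Algorithm

Put $\delta=4\nu^2$, and let $K$ be the least power of two with $K\ge8\nu^3$. The algorithm keeps a list of *flow scales* $X_0>X_1>\cdots$ and a list of *cost scales* $Y_0>Y_1>\cdots$. In each list, every term is at least $K$ times the next. We put $X_{-1}=X_0$ and $Y_{-1}=Y_0$. Only the initial parts actually needed are stored.

The two parts of the Theorem correspond to two implementations, with different initial lists.

- **In (I)**, let $\Lambda$ be the least integer with $2^\Lambda\ge\Gamma$, and put $g=\max\{\log_2K,\lceil\Lambda/\nu\rceil\}$. Both lists start as $2^\Lambda,2^{\Lambda-g},2^{\Lambda-2g},\dots$
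- **In (II)**, both lists start as $\Gamma,K^{-1},K^{-2},\dots$

Each arc $a$ has two indices $\alpha(a)$ and $\beta(a)$ with $\alpha(a)+\beta(a)=t$. They assert that its optimal flow is at most $X_{\alpha(a)}$ and its optimal reduced cost is at most $Y_{\beta(a)}$.

**Algorithm**

**Step 0:** In (II), and in (I) when $L\ge\nu$, *perturb* the costs: replace the cost $\gamma(a)$ of the $k$th arc by $2^{|E|}\gamma(a)+2^{k-1}$. From now on $\gamma$ and $\Gamma$ refer to the resulting costs. Set up the two lists, and put $\alpha\leftarrow0$, $\beta\leftarrow0$, $t\leftarrow0$.

**Step 1:** While some arc has $X_{\alpha(a)}\ge1$ and $Y_{\beta(a)}\ge1$, carry out (a)–(d).

(a) For each value $i$ taken by $\alpha$, put
$$j=t-i,\qquad \Delta=X_{i+1}/K,\qquad \varepsilon=Y_{j+1}/K,$$
$$E_i^+=\{a\mid\alpha(a)\le i-2\}=\{a\mid\beta(a)\ge j+2\},\qquad E_i=\{a\mid|\alpha(a)-i|\le1\}.$$
Let $H_i$ be the graph with arc set $E_i$ obtained by contracting $E_i^+$. Its vertices are the vertex sets $S$ of those components of $(W,E_i^+)$ that meet an arc of $E_i$.

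Take a base $F$ of $(W,E_i^+)$ and a base $T$ of $H_i$. For $a\in E_i-T$, let $\gamma^0(a)$ be the length, relative to $\gamma$, of the closed path in $F\cup T\cup\{a\}$ on which $a$ is positive. Put $\gamma^0=0$ on $T$. Choose integers $\tilde b(S)$ and $\tilde\gamma(a)$ with
$$|\tilde b(S)-b(S)/\Delta|\le|S|,\qquad|\tilde\gamma(a)-\gamma^0(a)/\varepsilon|\le\nu. \tag{3.1}$$

(b) Suppose that $|\tilde b(S)|>K^7$ for some $i$ and $S$. Put $v=|b(S)|$ and choose $w$ with $v/4\le w\le2v$. At least one of $w/K^2$ and $w/K^4$ differs from $X_i$ by a factor of $K$ or more. Insert one such number among the flow scales and renumber the list, *leaving $\alpha$ and $\beta$ unchanged*. Return to the beginning of Step 1.

Otherwise, if some $|\tilde\gamma(a)|>K^7$, do the same with $v=|\gamma^0(a)|$, the scale $Y_j$ and the list of cost scales.

(c) For each $i$, put $\hat\gamma=\tilde\gamma+2\nu$ and solve on $H_i$ the problem
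$$\text{minimize }\sum_{a\in E_i}\hat\gamma(a)z(a)+K^8\|\tilde b-\partial z\|\quad\text{subject to }z\ge0. \tag{3.2}$$
It takes the form (2.1) once a new vertex is joined to and from every vertex by arcs of cost $K^8$. Let $(z,\sigma)$ be an optimal pair, restricted to $E_i$. Determine which arcs with $\alpha(a)=i$ are cyclic in $H_i$ with respect to $z,\sigma,\delta$.

(d) Increase $\beta(a)$ by one for the arcs found to be cyclic, and $\alpha(a)$ by one for all other arcs. Put $t\leftarrow t+1$.

**Step 2:** Put $B=\{a\mid Y_{\beta(a)}<1\}$. Find $x\ge0$ with $\partial x=b$ that vanishes outside $B$, as follows.

(a) If the costs were perturbed, $B$ is a forest. Obtain $x$ by removing its leaves one at a time.

(b) Otherwise, put $k=\lceil\Lambda/\log_2K\rceil$, $b^h=\lfloor b/K^h\rfloor$ and $x^k=0$. For $h=k-1,\dots,0$, put $d^h=b^h-K\partial x^{h+1}$. Find an integral $y^h$ on $B$ that minimizes $\|d^h-\partial y^h\|$ subject to
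$$-K\min\{x^{h+1}(a),\nu\}\le y^h(a)\le K\nu\qquad(a\in B), \tag{3.3}$$
and put $x^h=Kx^{h+1}+y^h$. Finally, put $x=x^0$.

Output the circulation corresponding to $x$.

(End)

We now estimate the complexity. Call one execution of (a)–(d), whether completed or interrupted in (b), a *pass*. We use three facts that are proved in Section 4.

- **(F1)** There are $O(r)$ passes in (I) and $O(m)$ passes in (II).
- **(F2)** In Step 1(a), $|b(S)|\le\nu X_{i-1}$ and $|\gamma^0(a)|\le\nu Y_{j-1}$.
- **(F3)** In Step 2(b), $\|b^h-\partial x^h\|\le\nu$ for all $h$.

*The rounded problems.* Each arc belongs to at most three of the sets $E_i$. Hence the disjoint union of the problems (3.2) of one pass is a small instance, and solving it gives all the flows $z$.

Optimal potentials are obtained from a second small instance. Join a new source to all vertices of the residual network by arcs of cost zero, and send one unit to every vertex at minimum cost. The support of this flow reaches every vertex and consists of arcs on shortest paths. A search in the support therefore gives the shortest distances, which are the required potentials.

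*Forming the minors.* With the flow scale $X_i$ we associate a data structure holding the graph $(W,\{a\mid\alpha(a)\le i-2\})$. With the cost scale $Y_j$ we associate one holding $(W,\{a\mid\beta(a)\ge j+2\})$. When $i+j=t$, both graphs equal $(W,E_i^+)$.

We use two known tools. The method of [10] maintains a base under insertions and deletions of arcs, in $O(\log^2\nu)$ amortized operations per update. Each update causes at most one link and one cut in the base. Euler tour trees [15] support each of the following with $O(\log\nu)$ operations: linking, cutting, identifying a component, summing vertex weights over a component, adding a constant to all vertex values in a component, and reading a vertex value.

In (I), all scales are powers of two. The structure of $X_i$ gives each vertex $u$ the weight
$$\lfloor b(u)/\Delta\rfloor\bmod M,\qquad M=KX_{i-1}/\Delta. \tag{3.4}$$
This is a block of consecutive bits of $b(u)$ in two's complement, padded if necessary. Consecutive scales never differ by a factor greater than $2^g$, so the block has at most $4g$ bits.

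We take $\tilde b(S)=\sum_{u\in S}\lfloor b(u)/\Delta\rfloor$, which satisfies (3.1). By (F2),
$$|\tilde b(S)|\le2\nu X_{i-1}/\Delta<M/2.$$
Thus $\tilde b(S)$ is determined by its residue modulo $M$, which the structure supplies. *The higher-order bits of $b$ are not needed.*

The costs are handled in the same way. The structure of $Y_j$ stores the numbers $\bar\gamma(a)=\lfloor\gamma(a)/\varepsilon\rfloor$ modulo $M'=KY_{j-1}/\varepsilon$. It also stores a potential $q$ modulo $M'$ such that $\bar\gamma_q\equiv0$ on its base $F$. A cut preserves this property. At a link, we restore it by adding a constant to $q$ on one of the two components.

We take $\tilde\gamma(a)$ to be the length, relative to $\bar\gamma$, of the closed path that defines $\gamma^0(a)$, and zero on $T$. This satisfies (3.1). Its residue is found by reading $\bar\gamma_q$ on $E_i$ and traversing $T$ once. By (F2) we have $|\tilde\gamma(a)|<M'/2$, so the residue determines it.

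In Step 1(b) we take for $w$ the largest power of two not exceeding $|\tilde b(S)|\Delta$, or $|\tilde\gamma(a)|\varepsilon$ in the case of costs.

*Maintaining the structures.* An increment of $\alpha(a)$ or $\beta(a)$ changes the arc set of at most one structure. The insertion of a scale raises by one the indices of the smaller scales in its list. This also moves each arc into or out of at most one structure. Only the two neighbours of the new scale have their blocks of bits changed, and we discard their structures.

A structure is built from scratch, by $O(\nu)$ updates, whenever it is needed and does not exist. The indices in use never exceed $t$. Hence the number of structures built is at most a constant times the number of passes.

Consequently, an average pass takes $O(\nu\log^2\nu)$ operations on addresses and $O(\nu\log\nu)$ operations on numbers of $O(g)$ bits. The costs are perturbed only when $L\ge\nu$, so $\Lambda=O(L+\log m)$. It follows that $g=O(\log m+L/m)$ and $rg=O(L+\log m)$. By (F1), Step 1 stays within the bounds of (I).

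*The remaining steps.* Steps 0 and 2(a) take $O(m)$ operations on numbers of $O(L+\log m)$ bits.

Step 2(b) occurs only when $L<\nu$, and then $k=O(r)$. We have
$$d^h=K(b^{h+1}-\partial x^{h+1})+(b^h-Kb^{h+1}),$$
where the last term is one digit of $b$. By (F3), each minimization is a small instance, and the next difference $b^h-\partial x^h=d^h-\partial y^h$ is computed from short numbers.

For (3.3) it suffices to store $\min\{x^h(a),2\nu\}$, because $x^{h+1}(a)\ge2\nu$ implies $x^h(a)\ge K\nu\ge2\nu$. At the end, $x=\sum_hK^hy^h$ is assembled in one sweep from the lowest digit. This gives the bounds of (I).

*Implementation (II).* Here the same structures store $b$ and $\gamma$ exactly and return $b(S)$ and $\gamma^0(a)$. We take $\tilde b(S)=\lfloor b(S)/\Delta\rfloor$, $\tilde\gamma(a)=\lfloor\gamma^0(a)/\varepsilon\rfloor$ and $w=v$. The tests in Step 1(b) are comparisons. An integer part is computed only when it is at most $K^7$ in absolute value, which takes $O(\log\nu)$ operations by binary search.

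Each scale used is $\Gamma$, or $K^{-h}$ with $h=O(m)$, or a signed sum of data divided by $K^2$ or $K^4$. A link increases $\max|q|$ by at most $\|\gamma\|$. Thus all numbers have polynomial size, and (F1) gives the bounds of (II).

## 4. The Validity of the Algorithm

The perturbation adds to the length of any closed path a nonzero integer of absolute value less than $2^{|E|}$. Afterwards no closed path has length zero, and every length that was nonzero keeps its sign. An optimal flow for the perturbed costs therefore leaves no negative cycle in the residual network for the original costs, and is optimal for them.

Fix an integral optimal pair $(x^*,s^*)$ as in Lemma 1(i), for the costs in force after Step 0. We prove by induction on the passes that consecutive scales differ by a factor of at least $K$ and that
$$x^*(a)\le X_{\alpha(a)},\qquad s^*(a)\le Y_{\beta(a)}\qquad(a\in E). \tag{4.1}$$
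Both statements hold initially.

*The data of a minor.* Consider a value $i$ in Step 1(a). By (4.1):

- the arcs of $E_i$ have $x^*\le X_{i-1}$ and $s^*\le Y_{j-1}$;
- the arcs of $E_i^+$ have $s^*\le Y_{j+2}\le\varepsilon$;
- all other arcs have $x^*\le X_{i+2}\le\Delta$.

Put $x=x^*/\Delta$ and $s=s^*/\varepsilon$ on $E_i$.

For a vertex $S$ of $H_i$, the number $b(S)$ is the net outflow of $x^*$ from $S$. No arc of $E_i^+$ enters or leaves $S$. This gives the first inequality of (F2). Together with (3.1), it also gives
$$\|\tilde b-\partial x\|\le|W|+2|E|\le2\nu, \tag{4.2}$$
where the boundary and the norm are taken in $H_i$.

A closed path $Q$ of $H_i$ extends through $F$ to a closed path $\bar Q$ of $H$. On $E_i$, the function $\gamma^0$ coincides with $\gamma_p$ for a potential $p$ such that $\gamma_p$ vanishes on $F\cup T$. Hence
$$\gamma^0(Q)=\gamma(\bar Q)=s^*(\bar Q).$$
Applied to the closed paths that define $\gamma^0$, this gives the second inequality of (F2). The arcs of $F$ contribute at most $\nu\varepsilon$ in absolute value to $s^*(\bar Q)$. By (3.1),
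$$|\tilde\gamma(Q)-s(Q)|\le\nu|Q|+\nu\le2\nu|Q|. \tag{4.3}$$

*An interrupted pass.* Suppose that a flow scale $X$ is inserted in Step 1(b). By (3.1) and (F2), we have $K^7\Delta/2\le v\le\nu X_{i-1}$. Hence
$$KX_{i+1}\le\frac{v}{4K^4}\le X\le\frac{2v}{K^2}\le\frac{X_{i-1}}K.$$
Since $X$ also differs from $X_i$ by a factor of at least $K$, the separation of the scales is preserved. The $h$th largest scale cannot decrease when a scale is inserted, so (4.1) is preserved as well. For later use we record that
$$KX\le v\le K^5X. \tag{4.4}$$
The insertion of a cost scale is treated in the same way.

*A completed pass.* By (4.3), every directed closed path $Q$ of $H_i$ has $\hat\gamma(Q)\ge s(Q)\ge0$. Moreover, $\|\hat\gamma\|\le\nu(K^7+2\nu)<K^8$. Thus (3.2) has an optimal pair $(z,\sigma)$.

Its flow $z$ has no augmenting path with respect to $\tilde b$, because augmenting would lower the objective. By Lemma 2 and (4.2), $\|\tilde b-\partial z\|\le2\nu$. Therefore
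$$\|\partial x-\partial z\|\le4\nu\le\delta.$$
For every closed path $Q$ of $H_i$ we have $\sigma(Q)=\hat\gamma(Q)$, so (4.3) gives
$$|\sigma(Q)-s(Q)|\le4\nu|Q|\le\delta.$$

Lemma 3 now applies, and $2\nu\delta=8\nu^3\le K$. A cyclic arc has $s^*(a)\le K\varepsilon=Y_{j+1}$, and every other arc has $x^*(a)\le K\Delta=X_{i+1}$. For the arcs with $\alpha(a)=i$, these are the new bounds asserted in Step 1(d). This completes the induction.

*The number of passes.* List the inserted flow scales in decreasing order and keep every fifth one. By (4.4), the corresponding numbers $v=|b(S)|$ decrease by factors of at least $K$. Lemma 4, applied to $b$, shows that at most $20\nu$ flow scales are inserted. The numbers $\gamma^0(a)$ are $\{0,\pm1\}$-combinations of the costs, so the same bound holds for the cost scales.

In (I) there is a second bound. Since $v$ is a positive integer, (4.4) places every inserted scale between $K^{-5}$ and $2^\Lambda$. At most $\Lambda/\log_2K+6$ scales can therefore be inserted in each list. Thus there are $O(r)$ interrupted passes in (I), and $O(m)$ in (II).

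Every arc has $\alpha(a)+\beta(a)=t$. Hence Step 1 stops, at the latest, when $t$ reaches the total number of scales that are at least $1$ in the two lists. Initially each list has $O(r)$ such scales in (I), and one in (II). Adding the inserted scales proves (F1).

*The final step.* When Step 1 stops, (4.1) and integrality show that $s^*=0$ on $B$ and $x^*=0$ outside $B$. So a feasible flow vanishing outside $B$ exists, and by Lemma 1(i) every such flow is optimal.

A closed path in $B$ would have length zero. If the costs were perturbed, $B$ is therefore a forest, and Step 2(a) finds $x^*$.

For Step 2(b), note that $b^k$ takes only the values $0$ and $-1$, so (F3) holds for $h=k$. Suppose that it holds for $h+1$. Then $\|d^h\|\le2K\nu$.

Start from the flow $Kx^{h+1}$ in $(W,B)$, and send one unit at a time along augmenting paths with respect to $b^h$ until none remains. Each unit lowers the norm of the imbalance by two, so at most $K\nu$ units are sent. The total change therefore satisfies (3.3). By Lemma 2, the resulting flow minimizes $\|b^h-\partial x\|$ among all nonnegative flows on $B$.

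Consequently, $x^h$ is such a minimizer too. Comparison with $x^*/K^h$ gives
$$\|b^h-\partial x^h\|\le\|b^h-b/K^h\|\le\nu.$$
This proves (F3). For $h=0$ the middle term is zero, so $\partial x^0=b$. The proof of the Theorem is complete. □

## 5. Concluding Remarks

For integer data, one digit of additional length costs no more than a constant number of small instances and some bookkeeping. However long the data are, $O(m)$ small instances suffice. Any further progress on small instances therefore carries over to data of every length.

Two features make this possible. First, Lemma 3 gives a usable conclusion for *every* arc of a minor, whereas a rounding step in [7] or [14] is guaranteed to settle only one arc. All scales can thus advance together. Second, the bounds (4.1) tell us in advance that the higher-order bits cancel in the cut and cycle sums that we need. These sums can then be recovered from their residues.

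Two questions are not settled here. The operation count $m^{2+o(1)}$ for long data is below the $O(m^3\log m)$ of [7] but not below that of [12], so the gain over [12] for such data lies entirely in the length of the operands. Also, our bit bound is expressed through the length of the longest input number. We do not know whether it can be replaced by the total length of the input and output when the lengths are very unequal.
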